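\documentclass[a4paper,11pt]{article}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\rr}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PS}{\mathbb{P}_{\rm S}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Consensus learning: A short proof of the jury theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of classifiers can settle on a common prediction by gossip, with no server to count the votes. The main theorem of Magureanu and Usher on \emph{consensus learning} states that, under the Slush protocol, such a group obeys Condorcet's jury theorem: it is more accurate than its members, and its accuracy tends to one as it grows. We give a short, self-contained proof in which both assertions come from one inequality for the absorption probabilities. For $n$ learners of accuracy $p>1/2$, the proof bounds the error by $8/\big(n(p-1/2)^2\big)$, uniformly in the protocol parameters. We also make explicit the conditions that the theorem needs, and show that it fails without them.
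\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The usual justification for combining classifiers is Condorcet's jury theorem~\cite{HS}. If independent voters are each right with the same probability, and this exceeds one half, then their majority is more reliable than any one of them, and a large majority vote is almost never wrong. The theorem presupposes that somebody counts the votes.

In a peer-to-peer network nobody does. Magureanu and Usher~\cite{MU} proposed that the participants should instead feed their predictions into a consensus protocol, and studied this idea for the Slush protocol of~\cite{Snow}. Slush is random and can overturn the initial majority, so the classical theorem says nothing about its output. Their main result, Theorem~1 of~\cite{MU}, asserts that both of Condorcet's conclusions nevertheless survive. In this work, we give a simpler proof of that result.

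\subsection{Main contributions}

Suppose that $b$ nodes start with the correct answer and $r<b$ with the wrong one. As a function of $b$, the probability of a wrong consensus falls in steps, which are symmetric about the midpoint and shrink away from it. Comparing the $b-r$ central steps with the last $r$ steps shows that this probability is at most
\[
 \frac{G}{b-r+2G}~,\qquad\text{where}\quad G=\theta+\theta^2+\dots+\theta^r~,
\]
and $\theta<1$ measures the drift towards the majority. The bound $G<r$ gives the first half of the jury theorem. The bound $G\le 1/(1-\theta)$ gives the second.

The whole proof takes little more than a page. It uses no result of~\cite{MU}, and needs only first-step analysis of a finite Markov chain and Chebyshev's inequality. It covers even and odd $n$ together, and allows the protocol parameters to vary with $n$.

\subsection{Related works}

The argument in~\cite{MU} treats the two assertions separately. For the first, it starts from a closed formula for the absorption probabilities, deduces concavity from a termwise comparison of the transition rates, and pairs each initial state with its mirror image. For the second, it compares Slush with supermajority rules, invokes Fey's jury theorem for such rules~\cite{Fey}, proves that the accuracy is monotone in $p$, and bounds ratios of absorption probabilities before closing with an induction. The bound on the ratios is supported in part by a qualitative discussion of the absorption curve (see Appendix~B.2 there). We keep two ideas from~\cite{MU}, the termwise comparison and the pairing. The closed formula and all the steps of the second argument become unnecessary.

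The closest other work is that of Cruise and Ganesh~\cite{CG}, who study the same polling rule for fixed parameters and sampling with replacement. Using the resistor representation of the chain~\cite{DS}, they show that a minority holding a fixed share of the nodes wins with exponentially small probability, with an exponent given by an integral. They also indicate why sampling without replacement should behave in the same way asymptotically. Thus the convergence phenomenon was known before~\cite{MU}, and their rate is sharper than ours in their setting. Deriving the jury theorem along that route would take their large deviation estimate, a passage to sampling without replacement, and a separate argument for finite $n$. We use the same classical recursion for the steps, but never solve it or estimate its solution asymptotically.

Related results on which opinion wins appear in~\cite{MMR} for biased agents, in~\cite{BP} for synchronous protocols, and in~\cite{MNT} for majority dynamics on graphs. A termwise expression for the drift of Slush, with sampling with replacement, is used in~\cite{ACS}. What we add is a uniform bound on the ratio of the rates, Lemma~\ref{lem:drift}, and the observation that one comparison of steps then gives the whole theorem.

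\subsection{Organisation}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:cl} states the theorem. Its proof occupies Section~\ref{sec:hom}, apart from the one computation specific to Slush, which is carried out in Appendix~\ref{app:drift}. Section~\ref{sec:het} extends the result to learners of unequal accuracy, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:sharp} shows that the hypotheses are needed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Jury problems}

Fix an input to a binary classification task. For $i=1,\dots,n$, let $X_i=1$ if the $i$th base learner labels it correctly, and $X_i=0$ otherwise. We write
\[
 S_n=X_1+\dots+X_n~,\qquad \pi_b=\PP(S_n=b)~.
\]

\begin{definition}[Homogeneous group]
The accuracy of learner $i$ is $\PP(X_i=1)$. The group is homogeneous with accuracy $p$ if this probability equals $p$ for every $i$.
\end{definition}

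The word \emph{independent}, unless qualified, means that the $X_i$ are mutually independent. For a homogeneous independent group, $\pi_b=\binom nb p^b(1-p)^{n-b}$.

\subsection{The Slush protocol}

Each of $n$ nodes is blue or red. The protocol has two integer parameters, a sample size $k$ and a threshold $\alpha$, with $k/2<\alpha\le k\le n$. At rate one, each node inspects a uniformly random set of $k$ of the $n$ nodes. If some colour occurs at least $\alpha$ times in this set, the node adopts it. This is the model analysed in~\cite{MU}.

\begin{definition}[Slush chain]
The number $b$ of blue nodes is a Markov chain on $\{0,\dots,n\}$. With $r=n-b$, it moves to $b+1$ and to $b-1$ at the respective rates
\begin{equation}\label{eq:rates}
 \lambda_b=\frac{r}{\binom nk}\sum_{j=\alpha}^k\binom bj\binom r{k-j}~,
 \qquad
 \mu_b=\frac{b}{\binom nk}\sum_{j=\alpha}^k\binom rj\binom b{k-j}~.
\end{equation}
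We denote by $\rr_b$ the probability that the chain started at $b$ ends in the all-red state $0$.
\end{definition}

Suppose that $\alpha\le\lceil n/2\rceil$. Then $\lambda_b>0$ for $n/2\le b<n$ and $\mu_b>0$ for $0<b\le n/2$, so the chain almost surely ends at $0$ or $n$. Since the two colours play the same role,
\begin{equation}\label{eq:sym}
 \rr_{n-b}=1-\rr_b~.
\end{equation}
The only further property of the rates that we need is a drift towards the majority.

\begin{lemma}\label{lem:drift}
If $2\le\alpha\le\lceil n/2\rceil$ and $n/2<b<n$, then
\begin{equation}
 \frac{\mu_b}{\lambda_b}\le\theta_b~,\qquad\text{where}\quad \theta_b=1-\frac{2b-n}{7n}~.
\end{equation}
\end{lemma}

This is proved directly from \eqref{eq:rates} in Appendix~\ref{app:drift}.

\section{Consensus learning}\label{sec:cl}

\subsection{Algorithm description}

In the \emph{Slush algorithm} of~\cite{MU}, each learner first makes its own prediction. The learners then run Slush with these predictions as initial colours, and output the colour on which they agree. Let blue stand for the correct label. The chain then starts at $S_n$, and the accuracy $\PS$ of the algorithm is the probability that it ends at $n$. For $\alpha\le\lceil n/2\rceil$, this gives
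\begin{equation}\label{eq:acc}
 1-\PS=\EE\big[\rr_{S_n}\big]~.
\end{equation}

\subsection{Summary of key results}

The following is Theorem~1 of~\cite{MU}, with the range of parameters spelt out and a rate of convergence added.

\begin{theorem}\label{thm:main}
Let $2\le\alpha\le\lceil n/2\rceil$, and run the Slush algorithm on $n$ independent base learners of accuracy $p>1/2$.
\begin{enumerate}
\item[(i)] We have $\PS\ge p$, with equality only if $p=1$.
\item[(ii)] We have
\begin{equation}\label{eq:main}
 1-\PS\le\frac{8}{n\,(p-\frac12)^2}~.
\end{equation}
In particular, $\PS\to1$ as $n\to\infty$ for every fixed $p>1/2$.
\end{enumerate}
For part (ii), pairwise independence is enough.
\end{theorem}

The other equality case listed in~\cite{MU}, $n=1$, is that of a lone learner, for whom $\PS=p$ trivially. The convergence is stated there for $p>\frac12+\frac1n$ and $n$ large enough. For fixed $p$, this is the last assertion of (ii). If $p$ is allowed to depend on $n$, then \eqref{eq:main} gives convergence whenever $\sqrt n\,(p-\frac12)\to\infty$, and convergence fails in all other cases by Proposition~\ref{prop:sharp}(d) below.

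\section{Theoretical analysis}\label{sec:analysis}

\subsection{Modelling premises}

The statement in~\cite{MU} does not mention $\alpha$. Our condition $\alpha\le\lceil n/2\rceil$ expresses the standing assumption of that paper that consensus is reached, while $\alpha\ge2$ excludes only $k=\alpha=1$. Independence is defined there as pairwise independence, but the proofs use the binomial law of $S_n$, as we do in part (i). These clarifications are forced by the following facts, which are checked in Appendix~\ref{app:sharp} and play no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Consider homogeneous learners of accuracy $p>1/2$, independent except in (c).
\begin{enumerate}
\item[(a)] If $\alpha=1$, then $\PS=p$ for all $n$.
\item[(b)] If $\alpha>\lceil n/2\rceil$, then consensus can fail, and $\PS<p$ for $p$ close enough to $1/2$.
\item[(c)] Theorem~\ref{thm:main}(i) can fail for learners that are only pairwise independent.
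\item[(d)] In the setting of Theorem~\ref{thm:main}, if $p$ depends on $n$ and $\PS\to1$, then $\sqrt n\,(p-\frac12)\to\infty$.
\end{enumerate}
\end{proposition}

For the rest of this section, we assume $2\le\alpha\le\lceil n/2\rceil$. In particular, $n\ge3$.

\subsection{Homogeneous case}\label{sec:hom}

We first bound the probability that a given initial majority is overturned.

\begin{lemma}\label{lem:abs}
If $n/2<b<n$ and $r=n-b$, then
\begin{equation}\label{eq:two}
 \rr_b<\frac rn\qquad\text{and}\qquad \rr_b\le\frac{7n}{(b-r)^2}~.
\end{equation}
\end{lemma}

\begin{proof}
Consider the steps $d_j=\rr_{j-1}-\rr_j$, for $1\le j\le n$. They are non-negative, because a path from $j$ to $0$ must visit $j-1$, and they satisfy $d_{n+1-j}=d_j$ by \eqref{eq:sym}. Conditioning on the first jump gives $(\lambda_j+\mu_j)\rr_j=\lambda_j\rr_{j+1}+\mu_j\rr_{j-1}$, that is, $\lambda_jd_{j+1}=\mu_jd_j$. By Lemma~\ref{lem:drift},
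\[
 d_{j+1}\le\theta_j\,d_j\qquad\text{for } n/2<j<n~.
\]
The steps therefore shrink away from the midpoint on both sides, so each of $d_{r+1},\dots,d_b$ is at least $d_b$. Moreover, $d_{b+i}\le\theta_b^{\,i}\,d_b$ for $1\le i\le r$, since $\theta_j$ decreases with $j$. Put $G=\theta_b+\dots+\theta_b^{\,r}$. Using \eqref{eq:sym} and $\rr_n=0$, we obtain
\begin{align*}
 1-2\rr_b=\rr_r-\rr_b&=d_{r+1}+\dots+d_b\ \ge\ (b-r)\,d_b~,\\
 \rr_b&=d_{b+1}+\dots+d_n\ \le\ G\,d_b~.
\end{align*}
Hence $(b-r)\rr_b\le G\,(1-2\rr_b)$, or
\begin{equation}\label{eq:key}
 \rr_b\le\frac{G}{b-r+2G}~.
\end{equation}
The right-hand side is strictly increasing in $G$, so $G<r$ gives the first bound. It is also at most $G/(b-r)$, so $G\le1/(1-\theta_b)=7n/(b-r)$ gives the second.
\end{proof}

It remains to average over the initial state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $p=1$, then $\PS=1$, so let $p<1$. Set $g(b)=\frac{n-b}{n}-\rr_b$. Then $g(n)=0$, and $g(n-b)=-g(b)$ by \eqref{eq:sym}. Using \eqref{eq:acc} and $\EE[S_n]=np$, and pairing $b$ with $n-b$,
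\begin{equation}\label{eq:pair}
 \PS-p=\EE\big[g(S_n)\big]=\sum_{n/2<b<n}(\pi_b-\pi_{n-b})\,g(b)~.
\end{equation}
The sum is non-empty, as $n\ge3$. Every term is positive, because $\pi_b/\pi_{n-b}=\big(\frac p{1-p}\big)^{2b-n}>1$ and $g(b)>0$ by the first bound in \eqref{eq:two}.

(ii) Let $\varepsilon=p-\frac12$. The initial margin $2S_n-n$ has mean $2\varepsilon n$ and, by pairwise independence, variance at most $n$. By Chebyshev's inequality, it is smaller than $\varepsilon n$ with probability at most $1/(\varepsilon^2n)$. Otherwise, $\rr_{S_n}\le7/(\varepsilon^2n)$, by the second bound in \eqref{eq:two} and $\rr_n=0$. Thus $\EE[\rr_{S_n}]\le8/(\varepsilon^2n)$.
\end{proof}

\subsection{Heterogeneous case}\label{sec:het}

Magureanu and Usher anticipate a version of their theorem for learners of unequal accuracy~\cite[Section~3.2]{MU}. The proof above supplies one. The second assertion below is the analogue for Slush of a theorem of Ben-Yashar and Paroush on majority voting~\cite{BYP}.

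\begin{corollary}
Let the learners have accuracies $p_1,\dots,p_n$ with mean $p>1/2$. If they are pairwise independent, then \eqref{eq:main} holds. If they are independent and every $p_i\ge1/2$, then also $\PS\ge p$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:main} is unchanged. By \eqref{eq:pair}, the second assertion follows if $\pi_b\ge\pi_{n-b}$ for $b>n/2$. Generate the $X_i$ independently as follows: with probability $2p_i-1$ set $X_i=1$, and otherwise toss a fair coin. Given that $m$ learners fall in the first case, the probability that $S_n=x$ is a non-increasing function of the distance from $x$ to $(n+m)/2$. As $b$ is at least as close to this point as $n-b$ is, the claim follows by averaging over $m$.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

Both halves of the jury theorem for the Slush algorithm follow from \eqref{eq:key}, by bounding a geometric sum in two ways. The protocol enters only through eventual consensus, the symmetry between the colours, and Lemma~\ref{lem:drift}. The proof therefore applies to any birth--death chain with these properties, and another constant in place of $7$ changes only the constant in \eqref{eq:main}. Byzantine participants break the symmetry, and protocols with memory are not birth--death chains, so these settings would need further ideas.

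\appendix

\section{Drift of the Slush protocol}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $r=n-b$. If $r<\alpha$, then $\mu_b=0$, so we may assume $b>r\ge\alpha$. Let $w_j=\binom bj\binom r{k-j}$ be the number of samples with exactly $j$ blue nodes. For $\alpha\le j\le k$, we have
\[
 w_{k-j}\le(r/b)^{2j-k}\,w_j~.
\]
Indeed, the left-hand side vanishes if $j>r$. Otherwise, cancelling factorials gives $w_{k-j}/w_j=\prod_{t=k-j}^{j-1}\frac{r-t}{b-t}$, and each of the $2j-k$ factors is at most $r/b$. By \eqref{eq:rates},
\[
 \frac{\mu_b}{\lambda_b}\le\frac{\sum_{j=\alpha}^k (r/b)^{2j-k-1}\,w_j}{\sum_{j=\alpha}^k w_j}~.
\]
This is a weighted average of powers of $r/b$. All of them are at most $r/b$, with one exception: when $k=2\alpha-1$, the power with $j=\alpha$ equals $1$. In that case $\alpha+1\le k$, since $\alpha\ge2$, and
\[
 \frac{w_{\alpha+1}}{w_\alpha}=\frac{\alpha-1}{\alpha+1}\cdot\frac{b-\alpha}{r-\alpha+2}\ge\frac13\cdot\frac12~,
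\]
so the exceptional term carries at most $6/7$ of the weight. In all cases,
\[
 \frac{\mu_b}{\lambda_b}\le\frac67+\frac17\cdot\frac rb=1-\frac{b-r}{7b}\le\theta_b~.\qedhere
\]
\end{proof}

\section{Necessity of the hypotheses}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Here $k=1$ and $\lambda_b=\mu_b$, which is the classical voter model. The number of blue nodes is a bounded martingale, so $\PS=\EE[S_n]/n=p$.

(b) At the state $\lceil n/2\rceil$ both rates vanish, so there is no consensus. The chain cannot move up from any $b<\alpha$, and moves only up from any $b\ge\alpha$. Hence $\PS=\PP(S_n\ge\alpha)$. This is continuous in $p$ and smaller than $1/2$ at $p=1/2$.

(c) Take $n=k=3$ and $\alpha=2$, so that Slush returns the initial majority. Give probability $7/25$ to the outcome with three correct learners, $2/25$ to each outcome with exactly two, and $4/25$ to each outcome with exactly one. Each learner is correct with probability $3/5$ and each pair with probability $9/25$, so the learners are pairwise independent. Yet $\PS=13/25<3/5$.

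(d) For $b>n/2$ we have $\pi_b\ge\pi_{n-b}$, so \eqref{eq:sym} gives $\pi_b\rr_b+\pi_{n-b}\rr_{n-b}\ge\pi_{n-b}$. Summing over $b$ yields $1-\PS\ge\PP(S_n<n/2)$, which is the comparison with the majority rule made in Theorem~2 of~\cite{MU}. If $\sqrt n\,(p-\frac12)\to c<\infty$ along a subsequence, then along it the right-hand side tends to $\Phi(-2c)>0$ by the central limit theorem, where $\Phi$ is the standard normal distribution function. Thus $\PS\not\to1$.
\end{proof}

\end{document}
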